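\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\imp}{\Rightarrow}
\newcommand{\pf}{\mathit{pf}}
\newcommand{\wf}{\mathit{wf}}
\newcommand{\id}[1]{\mathit{#1}}
\newcommand{\cB}{\mathsf{B}}
\newcommand{\cC}{\mathsf{C}}
\newcommand{\cI}{\mathsf{I}}
\newcommand{\cW}{\mathsf{W}}
\newcommand{\cK}{\mathsf{K}}

\begin{document}

\title{The Cost of Non-Rigid Variables in Rule-by-Rule Horn Translations
of First-Order LF Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Snow, Baelde and Nadathur showed that a translation from LF to a logic
program need not type-check variables that occur rigidly in the conclusion
of a rule. We determine how cheap the remaining checks can be made for
first-order rule systems over one sort of formulas. We consider all
\emph{local} translations. These turn each rule into first-order Horn
clauses with the same premises, using finitely many copies of the typing
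predicate and arbitrary Horn-defined side conditions on formulas. Cost is
the least size of a derivation tree for a proof, in the worst case over
proofs that are smallest for their tree of rules and their conclusion; $n$
counts inference steps and the symbols of the conclusion. For a Hilbert
calculus of intuitionistic implication, every correct local translation
costs $\Omega(n^{5/3})$, and costs $2^{\Omega(n)}$ if its side conditions
are ordinary type checks. The exponent $5/3$ is exact: every rule system of
the kind considered has a correct local translation of cost
$O((n\log n)^{5/3})$. Implicational Hilbert calculi containing the axioms
$\cB,\cC,\cI,\cW$ satisfy a dichotomy, decided by a three-valued matrix:
either both lower bounds hold or no check is needed at all.
\end{abstract}

\section{Introduction}

A deductive system written in the Logical Framework (LF)~\cite{hhp} can be
executed by translating it into a logic program over simply typed terms.
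Since the translation forgets types, it attaches a type check to every
quantified variable of every rule. Snow, Baelde and
Nadathur~\cite{sbn,ppdp} proved that the check can be omitted when the
variable occurs \emph{rigidly} in the conclusion of the rule. For list
concatenation, this turns a quadratic program into the expected linear one.

Rigidity says nothing about a variable such as the cut formula of modus
ponens, which appears only in the premises. The authors of~\cite{sbn}
observe that typing information can also be recovered from premises. They
report, however, that they could not use this in their translation, and
they suggest looking for richer analyses. How much could such an analysis
achieve? In particular, can type checking always be reduced to a constant
factor of overhead while the program keeps the structure of the
specification?

We answer these questions for first-order rule systems and first-order Horn
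programs. A translation may split the typing predicate into finitely many
\emph{modes}, and it may replace type checks by any Horn-defined conditions
on the formulas of an inference. We measure the size of the derivations
needed for $n$-step proofs whose formulas are no larger than the steps
require. For the Hilbert calculus of intuitionistic implication, deleting
checks always leaves an exponential cost, whatever criterion selects them.
Better side conditions reduce the cost to $n^{5/3}$ up to logarithmic
factors, and no side conditions reduce it further. The lower bound comes
from an affine plane, and the upper bound from checking each new formula
relative to the current goal. By contrast, if the weakening axiom is
removed from the calculus, every check can be deleted, including the
non-rigid one.

Section~\ref{sec:lf} describes the signatures that we study, and
Section~\ref{sec:trans} defines translations and their cost.
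Section~\ref{sec:lower} proves the dichotomy and the lower bounds and
relates them to earlier work. Section~\ref{sec:upper} constructs the
matching translation. We end with the questions that remain open.

\section{Rule systems in LF}\label{sec:lf}

A \emph{rule signature} declares $o:\mathit{Type}$ and
$\pf:o\to\mathit{Type}$, finitely many \emph{constructors} of types
$o\to\cdots\to o$, among them a constant $p:o$, and finitely many
\emph{rules}
\begin{equation}\label{eq:rule}
c:\Pi\vec a{:}o.\ \pf\,F_1\to\cdots\to\pf\,F_j\to\pf\,F_0 .
\end{equation}
The $F_i$ are \emph{schemes}, that is, terms built from the constructors and
the variables $\vec a$. Here a variable is rigid in the sense of~\cite{sbn}
exactly when it occurs in $F_0$.

A \emph{formula} is a scheme without variables. A \emph{proof} of a formula
$A$ is a closed canonical object of type $\pf\,A$. Thus a proof is a tree of
\emph{steps}. Each step $v$ carries a rule and a substitution $\sigma_v$ of
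formulas for the variables of that rule. Its conclusion is
$A_v=F_0\sigma_v$, and its children conclude
$F_1\sigma_v,\dots,F_j\sigma_v$. The tree of rule names is the
\emph{skeleton} of the proof. A skeleton \emph{proves} $A$ if it is the
skeleton of some proof of $A$.

A variable that the skeleton leaves unconstrained can be given an
arbitrarily large value, and no translation can check all such values
cheaply. To exclude this trivial obstacle, call a proof \emph{minimal} if no
proof with the same skeleton and conclusion has fewer symbols. We write
$\|M\|$ for the number of steps of $M$ plus the number of symbols in its
conclusion.

Our main examples are \emph{Hilbert signatures}. Their constructors are $p$
and a binary symbol $\imp$, which associates to the right. Their rules are
\[
\id{mp}:\Pi a{:}o.\,\Pi b{:}o.\ \pf\,(a\imp b)\to\pf\,a\to\pf\,b
\]
and finitely many axioms $\Pi\vec a{:}o.\ \pf\,F$, where $F$ is built from
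$\imp$ and exactly the variables $\vec a$. The only non-rigid variable is
the cut formula $a$ of $\id{mp}$. We use the axioms
\[
\begin{array}{ll}
\cB:\ (a\imp b)\imp(c\imp a)\imp c\imp b\qquad &
\cI:\ a\imp a\\
\cC:\ (a\imp b\imp c)\imp b\imp a\imp c &
\cW:\ (a\imp a\imp b)\imp a\imp b .
\end{array}
\]
These four axiomatize relevant implication. Adding $\cK: a\imp b\imp a$
gives intuitionistic implication. In skeletons, juxtaposition denotes
$\id{mp}$ and associates to the left. We abbreviate $X\imp X$ by $[X]$, and
write $[X]^j$ for the result of applying this operation $j$ times.

\section{Translations to Horn clauses}\label{sec:trans}

As in~\cite{sbn,ppdp}, all objects of base type receive the same simple
type. The variables of a program therefore range over ground first-order
\emph{terms} built from constructors, rule names and any auxiliary function
symbols. A term need not be a formula; $\cI\,p$ is an example. A
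\emph{derivation} is a finite tree of ground clause instances. Its
\emph{size} is the number of nodes, that is, of backchaining steps.

\begin{definition}
A \emph{local translation} of a rule signature is a finite first-order Horn
program $P$ whose predicates are divided into binary \emph{modes}, including
an initial mode $h_0$, and \emph{auxiliary} predicates. Every clause either
contains only auxiliary predicates or has the form
\[
h(c\,\vec a\,d_1\dots d_j,\,F_0)\leftarrow
h^1(d_1,F_1),\dots,h^j(d_j,F_j),\,G
\]
for some rule~\eqref{eq:rule}. Here $h,h^1,\dots,h^j$ are modes, and $G$ is a
conjunction of auxiliary atoms that does not contain the variables $d_i$.

The translation is \emph{correct} if, for every formula $A$ and every term
$M$, the atom $h_0(M,A)$ is derivable exactly when $M$ is a proof of $A$.
Its \emph{cost} $T_P(n)$ is then the maximum, over minimal proofs $M$ with
$\|M\|\le n$, of the least size of a derivation of $h_0(M,A)$, where $A$ is
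the conclusion of $M$.
\end{definition}

This is the notion of correctness in~\cite[Theorem~3]{sbn}. A rule may give
rise to several clauses, so modes may be chosen nondeterministically. In
asymptotic statements, constants may depend on the signature and on $P$.

The ordinary type check is the predicate $\wf$, defined by a clause
\[
\wf(f\,x_1\dots x_j)\leftarrow\wf(x_1),\dots,\wf(x_j)
\]
for each constructor $f$. A local translation is \emph{guarded} if these are
its only auxiliary clauses and each $G$ consists of \emph{guards} $\wf(a)$
for some of the variables of the rule. Up to the names of predicates, the
optimized translation of~\cite{sbn} is the guarded translation with one mode
that guards the non-rigid variables.

The first argument of a mode only records the derivation. If we erase it
everywhere, every derivation in the resulting program lifts to one in $P$.
We shall therefore usually omit it. Correctness then has the following
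consequence.
\begin{quote}
(S)\quad If $A$ is a formula, then every mode atom in a derivation of
$h_0(A)$ has a formula as its argument.
\end{quote}

Both bounds rest on the fact that an inference inspects only a bounded part
of its terms. An instance of a clause under a substitution $\sigma$
\emph{opens} the terms $e\sigma$, where $e$ is a non-variable subterm of an
argument in the clause. An instance of a rule opens the corresponding terms
for $F_0,\dots,F_j$.

Fix a set $O$ of terms. An occurrence of a subterm in $t$ is \emph{exposed}
if all the subterms strictly above it belong to $O$. Let $\partial_O t$, or
simply $\partial t$, be the set of terms outside $O$ that have an exposed
occurrence in $t$.

\begin{lemma}\label{lem:replace}
Let $u\notin O$, let $w$ be a term, and let $\rho(t)$ be obtained from $t$ by
replacing all exposed occurrences of $u$ by $w$. Suppose that $O$ contains
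all terms opened by the instance of a clause or rule under $\sigma$. Then the
instance under $\rho\circ\sigma$ is obtained by applying $\rho$ to each
argument of the clause instance, or to each premise and the conclusion of
the rule instance. Moreover, $\rho(t)=t$ whenever $u\notin\partial t$.
\end{lemma}

\begin{proof}
If $f\,t_1\dots t_j\in O$, then
$\rho(f\,t_1\dots t_j)=f\,\rho(t_1)\dots\rho(t_j)$. Hence
$e(\rho\circ\sigma)=\rho(e\sigma)$ for every subterm $e$ of the clause or
rule, by induction on $e$. The last claim is immediate.\qed
\end{proof}

\section{Type checking that cannot be eliminated}\label{sec:lower}

For Hilbert signatures containing $\cB,\cC,\cI,\cW$, the need for checks is
governed by Soboci\'nski's matrix~\cite{sob}, whose rows are indexed by the
antecedent:
\[
\begin{array}{r|rrr}
\imp&-1&0&\ \ 1\\\hline
-1&1&1&1\\
0&-1&0&1\\
1&-1&-1&1
\end{array}
\]
An axiom is \emph{valid} if its value is nonnegative under every assignment.
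The axioms $\cB,\cC,\cI,\cW$ are valid. The axiom $\cK$ is not, as
$a=0$, $b=1$ shows.

\begin{theorem}\label{thm:free}
If all axioms of a Hilbert signature are valid, then the translation with
one mode, one clause per rule and no side conditions is correct. Its cost is
at most $n$.
\end{theorem}

\begin{proof}
Every proof has a derivation with one node per step. For the converse,
evaluate terms in the matrix, giving $p$ the value $0$ and giving the value
$1$ to every term whose head is neither $p$ nor $\imp$. A term has value $0$
exactly when it is a formula. In the matrix, $a\imp b$ is nonnegative exactly
when $a\le b$. By induction, the argument of every derivable atom is thus
nonnegative. If an instance of $\id{mp}$ in a derivation has a conclusion of
value $0$, its cut term has a value that is both nonnegative and at most $0$.
Proceeding from the root, we find that all arguments in a derivation of
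$h_0(A)$ are formulas if $A$ is. Each variable of a rule occurs in one of
these arguments, so the recorded term is a proof.\qed
\end{proof}

\begin{remark}
This is an exponential improvement on rigidity. The skeleton
$\cI\,\cI\cdots\cI$ with $j\ge2$ leaves has just one proof of $[p]$. Its cut
formulas are $[p],[p]^2,\dots,[p]^{j-1}$, and the translation of~\cite{sbn}
traverses each of them.
\end{remark}

Our main result covers the other case.

\begin{theorem}\label{thm:lower}
Let a Hilbert signature contain $\cB,\cC,\cI,\cW$ and an axiom that is not
valid. Let $P$ be a correct local translation of it. Then
\begin{enumerate}
\item $T_P(n)=\Omega(n^{5/3})$;
\item if $P$ is guarded, $T_P(n)=2^{\Omega(n)}$.
\end{enumerate}
Both bounds are witnessed by minimal proofs of one fixed formula.
\end{theorem}

The proof has three parts. We first show that skeletons can simulate
register programs. We then write programs that guess some formulas and
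discard others, in such a way that the modes cannot tell whether a guessed
formula is being discarded. Soundness forces the side conditions to account
for these formulas. Finally we choose formulas for which this is costly. The
hypotheses of Theorem~\ref{thm:lower} are in force throughout.

\subsection{Simulating register programs}

The next two lemmas are versions of known facts about relevant implication
(see Section~\ref{sec:related}). We prove the forms that we need.

\begin{lemma}\label{lem:erase}
Some skeleton proves every instance of $[a]\imp[b]$.
\end{lemma}

\begin{proof}
We derive schemes, treating their variables as atoms. Write $X\le Y$ if
$X\imp Y$ is derivable from $\cB,\cC,\cI,\cW$, and $X\equiv Y$ if also
$Y\le X$. The relation $\le$ is a preorder, and $\imp$ is antitone in its
first argument and monotone in its second. Antecedents may be exchanged by
$\cC$. By $\cB$ and $\cC\cB$ we have $[X]\le[Y\imp X]$ and
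$[X]\le[X\imp Y]$. Also $(Y\imp X)\le X$ whenever $Y$ is derivable from the
four axioms.

Put $u=[a]$, $e=[b]$, $f=(u\imp e)$ and $t=(f\imp e)$. Then $e\le[e]$ and
$u\le[u]\le[f]\le[t]$. Since $u$ and $e$ are derivable, it follows that
\[
e\imp e\equiv e,\qquad u\imp f\equiv f,\qquad u\imp t\equiv t,\qquad f\le e.
\]
The law $X\le((X\imp e)\imp e)$, used at $X=f$ and $X=u$, gives
$t\imp e\equiv f$. Exchanging antecedents now gives
\[
\begin{array}{ll}
e\imp f\equiv f,& e\imp t\equiv t,\\
f\imp f\equiv u\imp t\equiv t,\qquad& t\imp f\equiv u\imp f\equiv f,\\
t\imp t\equiv f\imp f\equiv t.
\end{array}
\]
Finally $(f\imp t)\le t$ by $\cW$, and $t\equiv(e\imp t)\le(f\imp t)$. Thus,
up to $\equiv$, the schemes $f,e,t$ obey the table of $-1,0,1$.

Take an assignment that gives some axiom the value $-1$, and substitute
$f,e,t$ for its variables accordingly. The resulting instance is equivalent
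to $f$. So $f$ is derivable in the signature, and the skeleton of its
derivation is as required.\qed
\end{proof}

\begin{lemma}\label{lem:exact}
For all schemes $X,Y$ that do not contain $p$, some skeleton proves exactly
the instances of $[Y]\imp[X]$.
\end{lemma}

\begin{proof}
For skeletons $t,t'$, write $t\circ t'$ for $\cB\,t\,t'$. It proves exactly
those $A\imp A''$ such that, for some $A'$, the skeleton $t'$ proves
$A\imp A'$ and $t$ proves $A'\imp A''$.

Address subformulas by words $\pi\in\{0,1\}^*$, with $0$ for the antecedent.
Define
\[
\mu_\varepsilon=\cI,\qquad
\mu_{0\pi}=(\cC\cB)\circ\mu_\pi,\qquad
\mu_{1\pi}=\cB\circ\mu_\pi .
\]
By induction, $\mu_\pi$ proves $[A]\imp Z$ exactly when $Z=[H]$ for some $H$
with $H|_\pi=A$.

Let $E_{\pi,\pi'}=\cW\,(\cC\,\mu_{11\pi}\,\mu_{\pi'})\,\cI$. It proves $Z$
exactly when there are $A$ and $A'$ such that $\mu_{11\pi}$ proves
$[A]\imp A'\imp[A]\imp Z$ and $\mu_{\pi'}$ proves $A'$. The first condition
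says that $A'=([A]\imp Z)$ and $Z|_{1\pi}=A$. The second then says that
$Z=[H]$ with $H|_{\pi'}=A$. Hence $E_{\pi,\pi'}$ proves exactly those $[H]$
for which $H|_\pi$ and $H|_{\pi'}$ exist and are equal.

Let $F=([Y]\imp[X])$. Compose the $E_{\pi,\pi'}$ over all pairs of addresses,
equal or not, that carry the same variable in $F$. The composite proves
exactly the $[H]$ with $H$ an instance of $F$. Apply it to the skeleton of
Lemma~\ref{lem:erase}.\qed
\end{proof}

Represent the \emph{list} $A_1,\dots,A_j$ by
$A_1\imp\cdots\imp A_j\imp p$. A \emph{state} is a list of $\nu$ formulas,
called registers, where $\nu$ is a sufficiently large absolute constant. An
\emph{instruction} does one of the following:
\begin{itemize}
\item it assigns to a register $p$, the content of a register, an
implication between two registers, or the antecedent or consequent of a
register;
\item it \emph{guesses} an arbitrary formula as the new content of a register;
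\item it tests two registers for equality, failing if they differ.
\end{itemize}
The transitions of an instruction are the instances of a pair of schemes
$(X,Y)$. Neither scheme needs to contain $p$: a shared variable can stand for
the $p$ that ends the state. Lemma~\ref{lem:exact} therefore supplies a
skeleton for each of the finitely many instructions.

A \emph{register program} is a finite sequence of instructions, started in
the state $X_0$ whose registers all hold $p$. If its instructions have
skeletons $S_1,\dots,S_T$, its skeleton is
\[
S_1\,(S_2\,(\cdots(S_T\,\cI)\cdots)),
\]
which has $O(T)$ steps. In any proof of $[X_0]$ with this skeleton, the
displayed nested subproofs conclude $[X_0],[X_1],\dots,[X_T]$ for a
successful execution $X_0,\dots,X_T$. Conversely, every successful execution
gives such a proof. Pushing and popping a list take a constant number of
instructions. Reversing or rotating a list of known length takes a linear
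number.

\subsection{Confusing the modes}\label{sec:rounds}

Let $P$ have $k$ modes, and fix $s$ with $2^s\ge2k$. Suppose that we are
given formulas $V_0,\dots,V_{N-1}$, with $N=rs$, whose list can be built
without guesses in $T$ instructions. For each $x\in\{0,1\}^N$ we define a
register program $Q_x$. It uses three registers $\id{in}$, $\id{stack}$ and
$\id{out}$, together with scratch registers.
\begin{enumerate}
\item Put into $\id{in}$ the list whose entry $i$ is $V_i$ if $x_i=1$, and $p$
if $x_i=0$.
\item Perform \emph{rounds} $g=0,\dots,r-1$, each in two halves.
\begin{itemize}
\item For $i=gs,\dots,gs+s-1$, pop $\id{in}$. Push onto $\id{stack}$ the popped
formula if $x_i=1$, and a guessed formula if $x_i=0$.
\item For the same $i$ in reverse order, pop $\id{stack}$. Push onto $\id{out}$
the formula $p$ if $x_i=1$, and the popped formula if $x_i=0$.
\end{itemize}
\item Build, without guesses, the list that $\id{out}$ would hold if the guess
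for each $i$ were $V_i$. Test it for equality with $\id{out}$.
\end{enumerate}
Scratch registers are reset to $p$ after stage~1 and after each half round.

The program has $O(T+N)$ instructions. The final test determines all the
guesses, so there is exactly one successful execution. Let $M_x$ be a minimal
proof of $[X_0]$ with the skeleton of $Q_x$, and let $D_x$ be a smallest
derivation of $h_0(M_x,[X_0])$. Each state of the execution corresponds to a
mode atom of $D_x$. The part of $D_x$ between two states is the subderivation
at the earlier one with the subderivation at the later one removed. Different
rounds occupy disjoint parts of $D_x$.

Call distinct $x,y$ a \emph{collision} in round $g$ if they agree outside
that round and $D_x,D_y$ use the same mode at its midpoint. After exchanging
$x$ and $y$ if necessary, choose $i$ with $x_i=0$ and $y_i=1$. We use the
following notation for a collision.
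\begin{itemize}
\item $X$ is the state of $Q_x$ at the start of the round, and $Y$ is the
state of $Q_y$ at its end. In both, $\id{stack}$ is empty and the list entry
for index $i$ is $p$.
\item $Z$ is the state at the midpoint. It is the same in both executions:
$\id{stack}$ holds all $s$ formulas of the round, while $\id{in}$ and $\id{out}$
depend only on the other rounds.
\item $O$ consists of the terms opened in round $g$ of $D_x$ or $D_y$, and the
at most $\nu+s+1$ terms strictly above a fixed occurrence of the stack entry
$V_i$ in $[Z]$.
\end{itemize}

\begin{lemma}\label{lem:collision}
For every collision,
$\partial V_i\subseteq\partial[X]\cup\partial[Y]$.
\end{lemma}

\begin{proof}
Replace the subderivation of $D_x$ at the midpoint by that of $D_y$. Their
root atoms agree, so this gives a derivation of $h_0([X_0])$. Consider its
part between $X$ and $Y$. All terms opened there belong to $O$.

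Suppose that $u\in\partial V_i$ lies in neither $\partial[X]$ nor
$\partial[Y]$. Apply Lemma~\ref{lem:replace}, with a non-formula $w$, to every
clause instance of this part. The atoms at its two ends are unchanged, so we
still have a derivation of $h_0([X_0])$. But $V_i$ is exposed in $[Z]$, so the
argument of the midpoint atom now contains $w$. This contradicts~(S).\qed
\end{proof}

\begin{lemma}\label{lem:count}
Call a round of a derivation $D_x$ \emph{cheap} if it has fewer than $\theta$
nodes. Suppose that no collision occurs in a round that is cheap in both of
its derivations. Then some $D_x$ has size at least $r\theta/2$.
\end{lemma}

\begin{proof}
Fix $g$ and the bits outside round $g$. Those choices of the remaining bits
that make round $g$ cheap have distinct midpoint modes. There are thus at most
$k\le2^s/2$ of them. Averaging over $x$ gives a derivation in which at least
$r/2$ rounds are not cheap.\qed
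\end{proof}

\subsection{Formulas that are costly to check}

The \emph{left depth} of a formula is the length of its leftmost branch: it
is $0$ for $p$, and for $A\imp B$ it is one more than for $A$. For $j\ge0$,
let the \emph{tag} $\tau_j$ be the list consisting of $(p\imp p)\imp p$
followed by $j$ copies of $p$. The tags are distinct, they have left depth
$3$, and their subformulas have left depth at most $3$. We start with the
easier part of the theorem.

\begin{proof}[of Theorem~\ref{thm:lower}, part 2]
Use one round, with $V_i=[\tau_i]^{2m}$ for $i<s$, and let $\theta=2^m$. Then
$\|M_x\|=O(m)$. Suppose that there is a collision that is cheap in both
derivations.

A guard in a cheap round opens only terms with fewer than $2^m$ symbols. The
number of mode clause instances in the round is bounded independently of $m$.
Hence so is the number of terms in $O$ with at least $2^m$ symbols. For large
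$m$, some $[\tau_i]^j$ with $m\le j\le2m$ is therefore outside $O$. The
largest such term $u$ belongs to $\partial V_i$.

The left depth of $u$ lies between $4$ and $2m+3$. The subformulas of $[X]$
and $[Y]$ with left depth in this range all have the form $[\tau_{i'}]^{j'}$
with $i'\ne i$. So $u$ occurs in neither, contradicting
Lemma~\ref{lem:collision}. By Lemma~\ref{lem:count}, some $D_x$ has size at
least $2^{m-1}$.\qed
\end{proof}

General side conditions can recognize these formulas in $O(m)$ steps. To
defeat them, we need many formulas that are cheap to build together, although
each is costly to recognize even with the help of the others.

\begin{proof}[of Theorem~\ref{thm:lower}, part 1]
Let $m$ be a large prime. Consider the $m^2$ points of $\mathbb Z_m^2$ and the
$m^2$ lines $\{(\xi,\alpha\xi+\beta):\xi\in\mathbb Z_m\}$. Each line has $m$
points, and two lines share at most one. Number the points, so that each
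point $q$ has a tag $\tau_q$. For points $q$ and lines $\ell$, put
\[
\hat q=[\tau_q]^m,\qquad
\lambda_\ell=\text{the list of the $\hat q$ with $q\in\ell$},\qquad
\hat\ell=[\lambda_\ell]^m .
\]
Use $r=m^3$ rounds, and let $V_0,V_1,\dots$ run through the formulas
$\hat\ell$ cyclically, with period $m^2$.

\smallskip\noindent\emph{Length of the programs.}
Successive tags take $O(1)$ instructions each, and each $\hat q$ takes $O(m)$
more. For the current slope $\alpha$, keep a list of $m$ columns, where column
$\xi$ lists the formulas of the points $(\xi,\alpha\xi+\beta)$ for
$\beta=0,\dots,m-1$. Working on a copy of this table, pop one entry from each
column to obtain the next $\lambda_\ell$, and then form $\hat\ell$. This takes
$O(m)$ instructions per line. To pass to slope $\alpha+1$, rotate each column
$\xi$ of the table by $\xi$ places, in $O(m^2)$ instructions altogether.
Repeating the resulting list of lines takes $O(N)$ instructions. Thus
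$T+N=O(m^3)$, and $\|M_x\|=O(m^3)$.

\smallskip\noindent\emph{Location of subformulas.}
The \emph{chain} of a point $q$ is $\{[\tau_q]^j:1\le j\le m\}$, and that of a
line $\ell$ is $\{[\lambda_\ell]^j:1\le j\le m\}$. Left depths are as follows.
\[
\begin{array}{l|l}
\text{members of the chain of a point}\ &\ 4,\dots,m+3\\
\text{nonempty suffixes of a list }\lambda_\ell\ &\ m+4\\
\text{members of the chain of a line}\ &\ m+5,\dots,2m+4
\end{array}
\]
The left depth of a chain member determines its kind and its exponent $j$.
Consequently the chains are pairwise disjoint sets of size $m$.

Let $X'$ be a state at the start or end of a round. Outside the entries
$\hat\ell$ of $\id{in}$ and $\id{out}$, the subformulas of $[X']$ are $[X']$
itself, suffixes of $X'$, suffixes of those two lists, and $p$. Their left
depths are at most $3$ or at least $2m+5$. So every subformula occurrence with
left depth between $4$ and $2m+4$ lies within one of those entries.

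\smallskip\noindent\emph{There is no cheap collision.}
Let $\kappa\ge1$ bound the number of terms opened by one clause instance of
$P$, and put $\theta=m^2/(8\kappa)$. Suppose that a collision is cheap in both
derivations. For large $m$,
\[
|O|\le m^2/4+\nu+s+1\le m^2/2<m^2-2s .
\]
Call a point or line \emph{open} if its whole chain lies in $O$. Since the
chains are disjoint, at most $m/2$ points and lines together are open.

Let $V_i=\hat\ell$. Every other line meets $\ell$ at most once. We can
therefore choose a point $q\in\ell$ that is not open and lies on no open line
other than $\ell$. Follow a path from the root of $\hat\ell$ through its
chain, along $\lambda_\ell$ to the entry $\hat q$, and through the chain of
$q$. Since $q$ is not open, this path has a first term $u$ outside $O$. Then
$u\in\partial V_i$, its left depth is between $4$ and $2m+4$, and it contains
$[\tau_q]$.

By Lemma~\ref{lem:collision}, $u$ has an exposed occurrence in $[X]$ or $[Y]$.
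This occurrence lies within an entry $\hat\ell'$ of $\id{in}$ or $\id{out}$,
which is then exposed as well.

Suppose first that $\ell'=\ell$. The entry for index $i$ is $p$, so this entry
has an index that differs from $i$ by at least $m^2$. The list $\id{in}$ is in
increasing order of index and $\id{out}$ is in decreasing order of round. In
either list, at least $m^2-2s$ entries therefore precede it. The suffixes that
start at these entries are distinct terms, and all must belong to $O$. This
exceeds the bound on $|O|$.

Suppose instead that $\ell'\ne\ell$. The term $u$ is not in the chain of
$\ell'$, so its exposed occurrence lies below that whole chain. Hence $\ell'$
is open. Also $\hat\ell'$ contains $[\tau_q]$, so $q\in\ell'$. This
contradicts the choice of $q$.

By Lemma~\ref{lem:count}, some $D_x$ has size at least $m^5/(16\kappa)$. For
every large $n$, Bertrand's postulate gives a prime $m=\Theta(n^{1/3})$ with
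$\|M_x\|\le n$ for all $x$. The bound follows.\qed
\end{proof}

\begin{remark}
The argument needs just one non-formula $w$ that the target language accepts
in place of a formula. In a bare rule signature, this could be prevented by
giving each type family its own simple type. That remedy fails when $o$ is
one member of an indexed family that has another inhabited member, as in
encodings of higher-order logic. An inhabitant of the other member then
serves as $w$.
\end{remark}

\subsection{Related work}\label{sec:related}

The closest work is that of Snow, Baelde and Nadathur~\cite{sbn,ppdp}.
Southern and Nadathur~\cite{sn13,sn14} extend rigidity to a notion of
strictness that deletes more checks. Necula and Lee~\cite{nl} and
Reed~\cite{reed} omit reconstructible arguments from LF terms, the latter by
combining inheritance and synthesis. These works give sufficient conditions
for omission. Any correct translation obtained by such conditions is subject
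to part~2 of Theorem~\ref{thm:lower}, provided that it only selects guards
and uses finitely many modes. Part~1 applies to new kinds of checks as well.
We know of no earlier superlinear lower bound for this class of translations.
Stulova, Morales and Hermenegildo~\cite{smh} reduce the cost of run-time
checks in logic programs by caching. A cache carries information from one
inference to another, so it lies outside our model.

Several ingredients are borrowed. The connection between Soboci\'nski's
matrix and variable sharing was developed by Avron~\cite{avron}, and we regard
the logical content of Theorem~\ref{thm:free} and Lemma~\ref{lem:erase} as
belonging to that theory. The construction in Lemma~\ref{lem:exact} is a form
of the converse principal type theorem, or of the completeness of condensed
detachment for relevant implication~\cite{hindley,mt}. Splicing two
derivations at a common mode is the fooling set method~\cite{kn}. The use of a
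finite geometry to obstruct the sharing of work goes back at least to
Nechiporuk~\cite{nech}. The halving argument in the next section is in the
spirit of the analysis of greedy online Steiner trees~\cite{iw}.

\section{A nearly optimal translation}\label{sec:upper}

We now return to arbitrary rule signatures and show that the exponent in
Theorem~\ref{thm:lower} cannot be raised.

\begin{theorem}\label{thm:upper}
Every rule signature has a correct local translation $P$ with one mode and
$T_P(n)=O((n\log n)^{5/3})$.
\end{theorem}

Rigidity trusts a formula that is found at a fixed position of the
conclusion. The new translation trusts any formula that can be assembled from
parts of the conclusion, wherever they are found.

\subsection{Checking relative to the goal}

An \emph{operation} on a set of formulas adds to it an immediate subformula
of a member, or the result of applying a constructor to members. Constants
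count as constructors without arguments. We translate each
rule~\eqref{eq:rule} by a single clause, whose side conditions are
$\id{from}(\id{leaf}\,F_0,\,a)$ for its non-rigid variables $a$. The auxiliary
clauses appear in Figure~\ref{fig:aux}. They perform operations on a set that
is stored at the leaves of a binary tree.

\begin{figure}[t]
\begin{align*}
&\id{mem}(x,\id{leaf}\,x)\\
&\id{mem}(x,\id{node}\,l\,r)\leftarrow\id{mem}(x,l)\\
&\id{mem}(x,\id{node}\,l\,r)\leftarrow\id{mem}(x,r)\\[3pt]
&\id{add}(x,\id{leaf}\,y,\id{node}\,(\id{leaf}\,y)\,(\id{leaf}\,x))\\
&\id{add}(x,\id{node}\,l\,r,\id{node}\,l'\,r)\leftarrow\id{add}(x,l,l')\\
&\id{add}(x,\id{node}\,l\,r,\id{node}\,l\,r')\leftarrow\id{add}(x,r,r')\\[3pt]
&\id{next}(t,f\,x_1\dots x_j)\leftarrow\id{mem}(x_1,t),\dots,\id{mem}(x_j,t)\\
&\id{next}(t,x_i)\leftarrow\id{mem}(f\,x_1\dots x_j,t)\\[3pt]
&\id{from}(t,a)\leftarrow\id{mem}(a,t)\\
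&\id{from}(t,a)\leftarrow\id{next}(t,x),\id{add}(x,t,t'),\id{from}(t',a)
\end{align*}
\caption{Auxiliary clauses, for each constructor $f$ of arity $j$ and each
$1\le i\le j$}\label{fig:aux}
\end{figure}

If $A$ is a formula, then $\id{from}(\id{leaf}\,A,a)$ is derivable exactly when
$a$ is a formula. The translation is therefore correct: every proof is
derivable, and soundness follows by proceeding from the root of a derivation.
If new formulas are always added at a shallowest leaf, then $\delta$
operations give a derivation of size $O((\delta+1)\log(\delta+2))$.

Fix a minimal proof $M$ with $\|M\|\le n$. For a step $v$, let $\delta_v$ be
the least number of operations that produce all the values $a\sigma_v$ from
$\{A_v\}$. We must bound the sum of the $\delta_v$.

\subsection{Amortizing the checks}

\begin{lemma}\label{lem:few}
The set $U$ of all subformulas of the values $a\sigma_v$ in $M$ has size
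$O(n)$. In particular, $\delta_v=O(n)$ for every $v$.
\end{lemma}

\begin{proof}
Let $O$ consist of the constant formulas, the subformulas of the conclusion
of $M$, and the terms opened by its steps. Then $|O|=O(n)$. If some
$\partial(a\sigma_v)$ contained a term $u$, we could replace $u$ by $p$ in all
steps by Lemma~\ref{lem:replace}. This would give a smaller proof with the
same skeleton and conclusion. So all these sets are empty, and
$U\subseteq O$. All of $U$ can be built in $|U|$ operations.\qed
\end{proof}

\begin{lemma}\label{lem:halve}
For any finite sequence $Z_1,Z_2,\dots$ of subsets of $U$, there are integers
$c_j\ge0$ with $\sum_jc_j=O(n\log n)$ such that $O(c_j^2)$ operations produce
all of $Z_j$ from $Z_1\cup\dots\cup Z_{j-1}$.
\end{lemma}

\begin{proof}
Let $d_j(u)$ be one more than the least depth at which $u$ occurs in a member
of $Z_1\cup\dots\cup Z_j$, or $\infty$ if there is no occurrence. It does not
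increase with $j$, and its finite values lie between $1$ and $|U|$. Put
\[
C_j=\{u\in U: d_j(u)<\infty,\ 2d_j(u)\le d_{j-1}(u)\},\qquad c_j=|C_j| .
\]
Each $u$ belongs to at most $1+\log_2|U|$ of these sets, which bounds the sum.

Let $z\in Z_j$ and $u\in\partial_{C_j}z$. The terms above an exposed
occurrence of $u$ are distinct members of $C_j$, so $d_j(u)\le c_j+1$. Since
$u\notin C_j$, we have $d_{j-1}(u)<2d_j(u)$. If $u=z$, this gives
$d_{j-1}(u)=1$, and $u$ is already available. Otherwise $u$ is an immediate
subformula of a member of $C_j$. There are $O(c_j)$ such terms, and each is
reached from the earlier sets by at most $2c_j$ operations. At most $c_j$
constructor applications then produce $Z_j$.\qed
\end{proof}

To use this lemma, the earlier sets must be accessible from the current
conclusion. Minimality ensures this within a small piece of the proof.

\begin{lemma}\label{lem:tail}
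There is a constant $\gamma$ such that, for every integer $L\ge1$, the number
of steps $v$ with $\delta_v>2\gamma L$ is $O(n^2\log n/L^{3/2})$.
\end{lemma}

\begin{proof}
Repeatedly detach from the skeleton a smallest remaining subtree with at
least $L$ steps. Together with any remainder, this partitions the skeleton
into connected \emph{pieces} of $O(L)$ steps. An \emph{exit} of a piece is a
step outside it whose parent is inside it. Each exit is the root of a
detached subtree, so there are at most $n/L$ exits in all.

Fix a piece $K$. Let $O$ consist of the constant formulas and the terms opened
by the steps of $K$, so that $|O|=O(L)$. Call $u$ \emph{new} at $v\in K$ if
$u\in\partial(a\sigma_v)\setminus\partial A_v$ for some variable $a$.

We claim that, if $u$ is new at $v$, there is a descending path from $v$ to an
exit of $K$ on which every step $w\ne v$ satisfies $u\in\partial A_w$. Let $R$
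be the least set that contains $v$ and contains each child $w$ of a member of
$R\cap K$ for which $u\in\partial A_w$. If the claim fails, then
$R\subseteq K$. Use Lemma~\ref{lem:replace} to replace $u$ by $p$ in the steps
of $R$. This changes neither $A_v$ nor a premise that is proved by a step
outside $R$. We obtain a smaller proof with the same skeleton and conclusion,
a contradiction.

Assign each term that is new at $v$ to one exit $e$ given by the claim, and
let $Z_{v,e}\subseteq U$ be the set assigned to $e$. For each $e$, apply
Lemma~\ref{lem:halve} to the sets $Z_{v,e}$, in order along the path from the
root of $K$ to the parent of $e$. Call the resulting numbers $c_{v,e}$, and put
$c_v=\sum_e c_{v,e}$. By the claim, all the sets that precede $Z_{v,e}$ in
this order are contained in $\partial A_v$.

We can now produce the values $a\sigma_v$ from $A_v$ in three stages. First,
$O(L)$ operations give all exposed subformulas of $A_v$, since each is $A_v$
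itself or an immediate subformula of an exposed member of $O$. Second,
$O(\sum_e c_{v,e}^2)$ operations give the terms that are new at $v$. All the
sets $\partial(a\sigma_v)$ are now available. Third, at most $|O|$ constructor
applications give the values themselves. Hence
\[
\delta_v\le\gamma(L+c_v^2)
\]
for a constant $\gamma$ that depends only on the signature. Summing over the
exits of all pieces gives $\sum_v c_v=O((n/L)\,n\log n)$. A step with
$\delta_v>2\gamma L$ has $c_v>\sqrt L$, and the lemma follows.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Let $L_j=2^j\lceil(n\log n)^{2/3}\rceil$. Apart from the steps with
$\delta_v\le2\gamma L_0$, group the steps according to the $j\ge0$ for which
$2\gamma L_j<\delta_v\le4\gamma L_j$. By Lemma~\ref{lem:tail},
\[
\sum_v\delta_v\le2\gamma nL_0+
\sum_{j\ge0}4\gamma L_j\cdot O\!\left(\frac{n^2\log n}{L_j^{3/2}}\right)
=O\bigl(n^{5/3}(\log n)^{2/3}\bigr).
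\]
By Lemma~\ref{lem:few}, the side conditions at $v$ have derivations of total
size $O((\delta_v+1)\log n)$. Summing over $v$ proves the theorem.\qed
\end{proof}

\section{Conclusion and Future Work}

We have measured how far the elimination of type checks can be taken in
rule-by-rule Horn translations of first-order rule systems. For Hilbert
signatures containing $\cB,\cC,\cI,\cW$, there are two cases. If the axioms
are valid in Soboci\'nski's matrix, every check is redundant. Otherwise no
choice of guards and modes avoids exponential cost, and the best cost with
general side conditions is $n^{5/3}$ up to logarithmic factors. No rule
signature is harder than this by more than logarithmic factors.

Several questions remain. The two bounds differ by a factor of
$(\log n)^{5/3}$. Theorem~\ref{thm:upper} concerns the size of derivations and
gives no strategy for finding the short ones. The lower bounds hold for any
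search strategy that constructs derivation trees, but they do not cover
tabling, extra arguments on the typing predicate, side conditions that inspect
proof terms, or higher-order side conditions. A rule-by-rule translation with
constant-factor overhead has to leave our model in some such way, and it would
be useful to know which departure best preserves the correspondence between a
specification and its program.

\end{document}
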